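# Single-Run Convergence of Best-of-Both-Worlds Self-Play in Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

When both players of a zero-sum game run Tsallis-INF, their pseudo-regret is sublinear, and on easy games far below $\sqrt T$ (Ito et al., 2025). Hence the *expectation* of their average strategies approaches the set of Nash equilibria. We ask whether the average strategies of a *single run* do, and find that they need not, even in a fixed $2\times2$ game. In every game with payoffs in $(-1,1)$, their limit points are almost surely exactly the strategy pairs in the *affine hull* of the equilibrium set. Uniqueness of the equilibrium restores convergence but not acceleration: on games where the expected strategies have duality gap $\tilde O(T^{-2/3})$, a single run has gap $\tilde\Theta(T^{-1/3})$. Moreover, no algorithm with $O(\log T)$ stochastic and $O(\sqrt T)$ adversarial pseudo-regret has a polynomial rate for the expected duality gap that is valid in all games. Finally, we give a variant of Tsallis-INF that has both regret guarantees and converges almost surely, with an exponent arbitrarily close to $1/2$.

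## 1 Introduction

The standard way to solve a zero-sum game by learning is to let two no-regret algorithms play each other and to output their average strategies $(\bar x_T,\bar y_T)$ (Freund and Schapire, 1999). With bandit feedback, Exp3.P (Auer et al., 2002) and Exp3-IX (Neu, 2015) give an output with duality gap $\tilde O(T^{-1/2})$ with high probability.

Ito et al. (2025) showed that the best-of-both-worlds algorithm Tsallis-INF (Zimmert and Seldin, 2021) adapts to the game. Its self-play pseudo-regret is logarithmic at a strict pure equilibrium, and small when the equilibria are close to pure strategies. The two pseudo-regrets add up to $T\cdot\operatorname{DGap}(\mathbb E\bar x_T,\mathbb E\bar y_T)$, so these bounds describe an average over independent runs. A user who trains once receives $(\bar x_T,\bar y_T)$ itself, and convexity of the duality gap gives an inequality in the wrong direction. This leads to our question: *does a single run of best-of-both-worlds self-play solve the game?*

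We answer it as follows.

- **The limit set.** Almost surely, the limit points of a Tsallis-INF run are exactly the strategy pairs in the affine hull of the equilibrium set. The players learn the equations that define equilibrium, but not the inequalities. This characterizes the games in which a run converges. It fails to converge in a sequential game with two moves (Section 3).

- **Unique equilibria.** Ito et al. illustrate acceleration on a family of games whose equilibrium is at distance about $\varepsilon$ from a pure one. There the expected strategies have gap $O(\sqrt{\varepsilon/T})$, whereas a single run has gap of order $1/\sqrt{\varepsilon T}$. The parameter that improves the pseudo-regret makes the output worse (Section 4).

- **Other algorithms.** Take any algorithm with $O(\log T)$ stochastic and $O(\sqrt T)$ adversarial pseudo-regret. For every $\varepsilon>0$ there is a fixed game in which its self-play output has constant gap with probability at least $T^{-\varepsilon}$, for infinitely many $T$ (Section 5.1).

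- **A repair.** An adaptive bias in the loss estimator gives an almost sure gap of $\tilde O(T^{-\alpha/2})$, for any chosen $\alpha\in[1/2,1)$. It keeps the optimal adversarial pseudo-regret and the support-dependent self-play bound of Ito et al., with an additive constant if $\alpha>1/2$ (Section 5.2).

**Related work.** The theorems of Ito et al. (2025) are consistent with ours. Their last-iterate result gives single-run convergence in probability at a strict pure equilibrium, and their negative Bregman term is the source of our potential function. Ito et al. (2026) study an expected maximin regret against arbitrary opponents. Fiegel et al. (2026) study last-iterate convergence with algorithms designed for that purpose. We know of no earlier description of the single-run averages of Tsallis-INF in general games.

The closest negative result is due to Auer and Chiang (2016). They show that logarithmic stochastic regret rules out good high-probability regret against an adversary constructed for the learner. We have no such freedom, since the game is fixed and the opponent is itself a learning algorithm. Section 5.1 borrows their pigeonhole argument over geometric phases.

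Two one-player phenomena underlie our results. First, the gap estimates of Tsallis-INF never settle (Zhan et al., 2026; Riou and Honda, 2027). Second, bandit algorithms can allocate erratically among tied arms, as minimax-optimal ones must (Kalvit and Zeevi, 2021; Praharaj and Khamaru, 2025; Chen and Lu, 2026). Neither harms pseudo-regret. We show that together they can prevent convergence to equilibrium.

The mechanism resembles self-confirming equilibrium (Fudenberg and Levine, 1993) and drift at unreached decision nodes (Nöldeke and Samuelson, 1993). Moon (2026) shows that fictitious play can fail to converge to a point, but there the averages still approach the equilibrium set.

## 2 Preliminaries

**Notations.** Logarithms are natural, $\mathcal P_m$ is the probability simplex, and $e_i$ is its $i$-th vertex. We write $x(S)=\sum_{i\in S}x(i)$ and $z=(x,y)$, and measure distances in $\ell_1$. Primes mark the column player's quantities. $\mathrm{Ber}^\pm(a)$ is the law on $\{-1,1\}$ with mean $a$.

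**Two-Player Zero-Sum Normal-Form Games.** Let $A\in[-1,1]^{m\times n}$ with $mn>1$. The row player maximizes $x^\top Ay$. The value is $v$, and the set of Nash equilibria is $\mathcal Z_\star=\mathcal X_\star\times\mathcal Y_\star$. The duality gap
$$\operatorname{DGap}(x,y)=\max_i(Ay)(i)-\min_j(A^\top x)(j)$$
is $1$-Lipschitz and vanishes exactly on $\mathcal Z_\star$.

Let $I$ and $J$ be the sets of rows and columns used by some optimal strategy. By strict complementarity (Goldman and Tucker, 1956), there is an equilibrium $z_\star=(x_\star,y_\star)$ with supports $I,J$ such that the nonnegative vectors
$$\Delta=v\mathbf 1-Ay_\star,\qquad \Delta'=A^\top x_\star-v\mathbf 1$$
vanish exactly on $I$ and $J$. Put $\omega=\sum_{i\notin I}1/\Delta(i)$ and $\omega'=\sum_{j\notin J}1/\Delta'(j)$, and let $\Delta_{\min}$ be the smallest positive gap.

Define $\mathcal Z_\circ=\mathcal X_\circ\times\mathcal Y_\circ$ by
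$$\mathcal X_\circ=\{x\in\mathcal P_m: x(I)=1,\ (A^\top x)(j)=v\ \ \forall j\in J\},$$
$$\mathcal Y_\circ=\{y\in\mathcal P_n: y(J)=1,\ (Ay)(i)=v\ \ \forall i\in I\}.$$
Complementary slackness gives $\mathcal Z_\star\subseteq\mathcal Z_\circ$. If $z\in\mathcal Z_\circ$, then $z_\star+s(z-z_\star)\in\mathcal Z_\star$ for small $s>0$. Thus $\mathcal Z_\circ$ is the intersection of $\mathcal P_m\times\mathcal P_n$ with the affine hull of $\mathcal Z_\star$.

**Learning Dynamics with Bandit Feedback.** In round $t$, the players draw $i_t\sim x_t$ and $j_t\sim y_t$ independently. Each sees only their own action and a payoff $r_t\in[-1,1]$ with conditional mean $A(i_t,j_t)$. Unless stated otherwise, the noise is arbitrary and may be zero. We write $\mathcal F_t$ for the history before round $t$, and $\mathbb E_t,\mathbb P_t$ for conditioning on it. Let $\bar z_T=\frac1T\sum_{t\le T}z_t$. The pseudo-regrets are
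$$\mathrm{Reg}_T=\max_x\mathbb E\sum_{t\le T}(x-x_t)^\top Ay_t,\qquad \mathrm{Reg}'_T=\max_y\mathbb E\sum_{t\le T}x_t^\top A(y_t-y),$$
and their sum is $T\cdot\operatorname{DGap}(\mathbb E\bar z_T)$.

**Tsallis-INF Algorithm.** With $\psi(x)=-2\sum_i\sqrt{x(i)}$, the row player uses
$$x_t=\operatorname*{argmin}_{x\in\mathcal P_m}\Big\{\sum_{s<t}\tilde\ell_s^\top x+2\sqrt t\,\psi(x)\Big\},\qquad \tilde\ell_t(i)=\frac{\mathbf 1[i_t=i](1-r_t)}{x_t(i)+\beta_t}.\tag{1}$$
The column player does the same with $1+r_t$. By *Tsallis-INF* we mean the case $\beta_t=0$, which is the algorithm of Ito et al. (2025). The Bregman divergence of $\psi$ is $D(p,x)=\sum_i(\sqrt{p(i)}-\sqrt{x(i)})^2/\sqrt{x(i)}$.

## 3 Limit Points in General Zero-Sum Games

**Theorem 1.** *Let both players run Tsallis-INF.*

1. *In every game, $\operatorname{dist}(\bar z_T,\mathcal Z_\circ)$ is $O(T^{-1/2}\log^2T)$ almost surely and $O(T^{-1/2}\log T)$ in expectation, with constants depending on $A$.*
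2. *If $A\in(-1,1)^{m\times n}$, then almost surely the set of limit points of $(\bar z_T)$ is exactly $\mathcal Z_\circ$. Moreover, for every $z\in\mathcal Z_\circ$ and $\varepsilon>0$,*
$$\liminf_{T\to\infty}\mathbb P(\|\bar z_T-z\|_1\le\varepsilon)>0.$$

The proof is in Appendix B. Since the duality gap is Lipschitz, we obtain a dichotomy.

**Corollary 1.** *Let $A\in(-1,1)^{m\times n}$. If $\mathcal Z_\circ=\mathcal Z_\star$, then $\operatorname{DGap}(\bar z_T)=\tilde O(T^{-1/2})$ almost surely. Otherwise,*
$$\limsup_{T\to\infty}\operatorname{DGap}(\bar z_T)=\max_{z\in\mathcal Z_\circ}\operatorname{DGap}(z)>0\ \text{ a.s.},\qquad \liminf_{T\to\infty}\mathbb E\operatorname{DGap}(\bar z_T)>0.$$
*The averages converge to a point if and only if the equilibrium is unique.*

The same statements hold for empirical action frequencies, which are within $\tilde O(T^{-1/2})$ of $\bar z_T$ almost surely.

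For an example, let the row player choose between staying out and entering. After entry, the column player either punishes or blunders:
$$A=\begin{bmatrix}0&0\\-1/2&1/2\end{bmatrix}.$$
Here $\mathcal X_\star=\{e_1\}$ and $\mathcal Y_\star=\{y:y(2)\le1/2\}$, but $\mathcal Y_\circ=\mathcal P_2$. Almost every run therefore has arbitrarily late times at which the column player has blundered in 99% of all rounds so far. The tie in the first row comes from the game tree, so it survives every small perturbation of the three leaf payoffs.

Informally, once the row player has learned to stay out, she enters only a bounded number of times per doubling of $t$. The column player is then almost indifferent, and noise moves his strategy on the same time scale. With constant probability he drifts to the blunder and she does not notice. Such runs are offset by runs with $\bar y_T(2)<1/2$, which is why $\mathbb E\bar z_T$ still approaches $\mathcal Z_\star$.

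## 4 Games with a Unique Equilibrium near the Boundary

Corollary 1 guarantees convergence when the equilibrium is unique, but the rate depends on the game. We determine it on the example of Ito et al. (2025, Section 3),
$$A_\varepsilon=\begin{bmatrix}0&3\varepsilon\\1-\varepsilon&2\varepsilon\end{bmatrix},\qquad x_\star=(1-3\varepsilon,3\varepsilon),\quad y_\star=(\varepsilon,1-\varepsilon).$$

**Theorem 2.** *There are universal constants $c,C,T_0>0$ with the following property. Let $T\ge T_0$ and $T^{-1/3}\log^2T\le\varepsilon\le1/10$, and let both players run Tsallis-INF on $A_\varepsilon$ with $\mathrm{Ber}^\pm$ payoffs. Then $\operatorname{DGap}(\mathbb E\bar z_T)\le C\sqrt{\varepsilon/T}$, while for all $\lambda>0$,*
$$\mathbb P\Big(\operatorname{DGap}(\bar z_T)\ge\frac c{\sqrt{\varepsilon T}}\Big)\ge c,\qquad \mathbb P\Big(\operatorname{DGap}(\bar z_T)\ge\frac\lambda{\sqrt{\varepsilon T}}\Big)\le\frac C\lambda.$$

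The proof is in Appendix C. At the smallest permitted $\varepsilon$, the expected strategies have gap $\tilde O(T^{-2/3})$ and a single run has gap $\tilde\Theta(T^{-1/3})$. The latter is polynomially worse than the worst-case guarantee of Exp3-IX.

## 5 Beyond Tsallis-INF

### 5.1 A lower bound for all best-of-both-worlds algorithms

Let the row player run any two-armed bandit algorithm, which does not know $n$. Let the column player run any $n$-armed bandit algorithm. Neither knows the horizon, and payoffs are $\mathrm{Ber}^\pm$. Assume:

- **(a)** On the stochastic bandit with means $(0,-1/2)$, the row algorithm has pseudo-regret at most $b\log T$ for all $T\ge2$, where $b>0$.
- **(b)** For every $n$ there is $C_n>0$ such that $\mathrm{Reg}'_T\le C_n\sqrt T$ for all $T$ and all $2\times n$ games.

Self-play of any algorithm with $O(\log T)$ stochastic and $O(\sqrt T)$ adversarial pseudo-regret satisfies both assumptions.

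**Theorem 3.** *Under (a) and (b), for every $\varepsilon>0$ there is a game with two rows and entries in $\{0,\pm1/2\}$ such that*
$$\mathbb P(\operatorname{DGap}(\bar z_T)\ge1/4)\ge T^{-\varepsilon}\quad\text{for infinitely many }T.$$

Thus no $c>0$ satisfies $\mathbb E\operatorname{DGap}(\bar z_T)=O_A(T^{-c})$ in all games, even with constants that depend on the game. We use two standard inequalities:
$$\mathrm{KL}(\mathrm{Ber}^\pm(a)\|\mathrm{Ber}^\pm(a'))\le\frac{(a-a')^2}{1-a'^2},\qquad Q(E)\ge\tfrac12\ \Rightarrow\ P(E)\ge\tfrac14e^{-2\mathrm{KL}(Q\|P)}.\tag{2}$$

*Proof.* Fix $n\ge\max\{2,18b/\varepsilon\}$ and an integer $M\ge\max\{2,(128C_n)^2\}$. Let $A^0$ have first row $0$ and second row $-1/2$. Obtain $A^j$ by changing entry $(2,j)$ to $1/2$. Let $P_0,P_j$ be the corresponding laws of the history, including internal randomness. Let $H_j(t)$ count the plays of $(2,j)$ up to time $t$, and put $H=\sum_jH_j$.

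In $A^0$ the row player faces the bandit in (a), so $\mathbb E_{P_0}H(t)\le2b\log t$. Hence infinitely many powers $t$ of $M$ satisfy
$$\mathbb E_{P_0}[H(Mt)-H(t)]\le4b\log M.$$
By pigeonhole, one column $j$ satisfies $\mathbb E_{P_0}H_j(t)\le2b\log t/n$ for infinitely many of these $t$. Take such a large $t$ and put $T=Mt$. The event $E_1=\{H_j(t)\le16b\log t/n\}$ has $P_0(E_1)\ge7/8$.

Let $Q$ be the law in the game obtained from $A^0$ by subtracting $\delta=16C_n/\sqrt T$ from column $j$. There (b) gives $\delta T\,\mathbb E_Q[1-\bar y_T(j)]\le C_n\sqrt T$. So $E_2=\{\bar y_T(j)\ge3/4\}$ has $Q(E_2)\ge3/4$.

On the first $s$ rounds, $\mathrm{KL}(Q\|P_0)\le2\delta^2s$. Pinsker's inequality at $s=t$ gives $Q(E_1)\ge7/8-\delta\sqrt t\ge3/4$. Thus $Q(E_1\cap E_2)\ge1/2$, and (2) at $s=T$ gives
$$P_0(E_1\cap E_2)\ge\pi:=\tfrac14e^{-1024C_n^2}.$$
By Markov's inequality, the event
$$E=E_1\cap E_2\cap\{H(T)-H(t)\le8b\log M/\pi\}$$
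has $P_0(E)\ge\pi/2$.

Finally, $dP_j/dP_0\ge3^{-H_j(T)}$ on the first $T$ rounds. Therefore $P_j(E)\ge c\,T^{-16b\log3/n}$, with $c>0$ independent of $T$. This exceeds $T^{-\varepsilon}$ for large $T$. The game $A^j$ has value $0$, and $(A^j\bar y_T)(2)\ge1/4$ on $E_2$. ∎

### 5.2 Restoring almost sure convergence

Theorem 3 leaves room for a polynomial *almost sure* rate. We obtain one using implicit exploration (Kocák et al., 2014; Neu, 2015), scaled by how much the player has had to mix. Fix $\alpha\in[1/2,1)$ and run (1) with
$$N_t=\min_i\sum_{s\le t}(1-x_s(i)),\qquad \beta_t=\frac{\min\{N_t^\alpha,\sqrt t\}}{m\,t\log^2(t+2)}.\tag{3}$$
The column player uses the same rule with $y_s$ and $n$.

**Theorem 4.** *Algorithm (3) has the following guarantees.*

1. *Against any opponent, $\mathrm{Reg}_T=O(\sqrt{mT})$.*
2. *In self-play, for $T\ge2$, each of $\mathrm{Reg}_T$, $\mathrm{Reg}'_T$ and $\sqrt T\,\mathbb E[D(x_\star,x_{T+1})+D(y_\star,y_{T+1})]$ is at most*
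$$C_\alpha\Big(\sqrt{T(|I|+|J|-2)}+(\omega+\omega')\log T+\Delta_{\min}^{-\alpha/(1-\alpha)}\Big).$$
*The last term can be omitted unless $|I|=|J|=1$ and $\alpha>1/2$.*
3. *In self-play on any $A\in(-1,1)^{m\times n}$, almost surely $\operatorname{DGap}(\bar z_T)=\tilde O(T^{-\alpha/2})$. The hidden factor is a power of $\log T$ that may depend on $A$.*

The proof is in Appendix D. Taking $n=1$ in part 2 gives logarithmic regret in stochastic bandits with a unique best arm. So Theorem 3 applies to this algorithm, and the rate in part 3 cannot hold in expectation.

## 6 Conclusions

Pseudo-regret and the quality of a single run can disagree sharply in bandit self-play. For Tsallis-INF, the limit set is determined by the affine hull of the equilibria. For every optimal best-of-both-worlds algorithm, some game makes bad runs too frequent for a prescribed polynomial rate in expectation. An adaptive bias nevertheless recovers almost sure convergence.

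Theorem 1 concerns the importance-weighted estimator, and our constants in its second part are very small. We leave open the limit set under the reduced-variance estimator, and whether the exponent $1/2$ can be attained in Theorem 4 with no loss in pseudo-regret.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
- Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.
- D. Fudenberg, D. Levine. Self-confirming equilibrium. *Econometrica*, 1993.
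- A. Goldman, A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- S. Ito, H. Luo, T. Tsuchiya, Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625, 2025.
- S. Ito, H. Luo, A. Maiti, T. Tsuchiya, Y. Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.
- A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- J. Moon. Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544, 2026.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
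- G. Nöldeke, L. Samuelson. An evolutionary analysis of backward and forward induction. *Games Econ. Behav.*, 1993.
- S. Praharaj, K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750, 2025.
- C. Riou, J. Honda. The dynamics of Tsallis-INF in stochastic bandits: characterizing logarithmic regret via a Markov process limit. arXiv:2612.42828, 2027.
- J. Zhan, Y. Han, Z. Zhang. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Technical Lemmas

This appendix applies to (1) with any $\mathcal F_t$-measurable $\beta_t\in[0,1/(m\sqrt t)]$, and likewise for the column player. Constants $C$ are universal, constants $C_A$ may depend on the game, and both may change between lines. Define
$$h(x)=\sum_i\sqrt{x(i)}-1,\qquad \phi_t(p)=2\sqrt t\,D(p,x_t),\qquad u_t(i)=2\sqrt{t/x_t(i)}.$$

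The first lemma is a one-round form of the analysis of Zimmert and Seldin (2021) and Ito et al. (2025).

**Lemma 1.** *We have $\phi_1(p)\le4h(x_1)$. There are $\mathcal F_{t+1}$-measurable $\xi_t\ge0$ such that, for all $p\in\mathcal P_m$,*
$$\phi_{t+1}(p)\le\phi_t(p)+p^\top\tilde\ell_t-(1-r_t)+\xi_t,$$
$$\mathbb E_t\xi_t\le2\cdot\mathbf 1[t\le3]+\frac{8h(x_t)+2\mathbb E_th(x_{t+1})}{\sqrt t}+2m\beta_t\le C\sqrt{m/t}.$$

*Proof.* Let $F_t$ be the objective in (1), and put $\eta=1/(2\sqrt t)$. The minimizer is interior, so $\phi_t(p)=F_t(p)-F_t(x_t)$. This gives the bound on $\phi_1$ and the identity
$$\begin{aligned}\phi_{t+1}(p)-\phi_t(p)={}&\tilde\ell_t^\top(p-x_t)+\big[\tilde\ell_t^\top(x_t-x_{t+1})-D(x_{t+1},x_t)/\eta\big]\\&+2(\sqrt{t+1}-\sqrt t)(\psi(p)-\psi(x_{t+1})).\end{aligned}$$
The last term is at most $2h(x_{t+1})/\sqrt t$.

Put $g=\tilde\ell_t^\top x_t\in[0,2]$. Then $0\le1-r_t-g\le2\beta_t/(x_t(i_t)+\beta_t)$, and the upper bound has conditional mean at most $2m\beta_t$.

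The bracket is at most $2$. For $t\ge4$ we bound it more sharply. If $a\sqrt x\ge-1/2$ and $w=\sqrt x-\sqrt{x'}$, then
$$a(x-x')-w^2/\sqrt x=2a\sqrt x\,w-(a+1/\sqrt x)w^2\le2a^2x^{3/2}.$$
Apply this coordinatewise with $a=\eta(\tilde\ell_t(i)-g)\ge-1/2$. The bracket is then at most
$$8\eta\sum_ix_t(i)^{3/2}\big(\mathbf 1[i_t=i]/x_t(i)-1\big)^2.$$
The conditional mean of this expression is $8\eta\sum_i\sqrt{x_t(i)}(1-x_t(i))\le16\eta h(x_t)$. Let $\xi_t$ be the sum of the three nonnegative bounds. ∎

We record some consequences. Set
$$B_T=4h(x_1)+4h(y_1)+\mathbb E\sum_{t\le T}(\xi_t+\xi'_t).$$
Since $x_1$ maximizes $h$,
$$B_T\le C+C\,\mathbb E\sum_{t\le T}\Big(\frac{h(x_t)+h(y_t)}{\sqrt t}+m\beta_t+n\beta'_t\Big)\le C\sqrt{(m+n)T}.\tag{4}$$
Also $\mathbb E_t[p^\top\tilde\ell_t-(1-r_t)]\le(x_t-p)^\top Ay_t$. Hence $\mathrm{Reg}_T\le4h(x_1)+\mathbb E\sum_{t\le T}\xi_t$ against any opponent. In self-play, $\mathrm{Reg}_T$, $\mathrm{Reg}'_T$ and their sum are all at most $B_T$.

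For $z=(p,q)$, let $\Phi_t(z)=\phi_t(p)+\phi'_t(q)$. Write $\Phi_t=\Phi_t(z_\star)$ and $G_t=\sum_{s\le t}(\Delta^\top x_s+\Delta'^\top y_s)$. Adding the two players' inequalities gives
$$\mathbb E_t[\Phi_{t+1}+G_t]\le\Phi_t+G_{t-1}+\mathbb E_t[\xi_t+\xi'_t].$$
By summation and optional stopping,
$$\mathbb E[\Phi_{T+1}+G_T]\le B_T,\qquad \mathbb P\Big(\max_{t\le T+1}(\Phi_t+G_{t-1})\ge\lambda\Big)\le\frac{B_T}\lambda,\qquad \mathbb E_t\Phi_s\le\Phi_t+C_A\sqrt s\quad(s\ge t).\tag{5}$$

Let $\mu$ be the smallest positive coordinate of $z_\star$. The formula for $D$ gives
$$p(i)u_t(i)-4\sqrt{t\,p(i)}\le\phi_t(p)\le p^\top u_t+2\sqrt{mt}.$$
Consequently,
$$u_t(i)\le\Phi_t/\mu+4\sqrt{t/\mu}\quad(i\in I),\qquad \Phi_t(z)\le C_A(\Phi_t+\sqrt t)\quad\text{if }p(I)=q(J)=1.\tag{6}$$

**Lemma 2.** *Let $w_t(i)=x_t(i)^{3/2}/\sum_kx_t(k)^{3/2}$. Then $w_t\le\sqrt m\,x_t$ and, on every path,*
$$u_{t+1}(i)-u_t(i)\ge\tilde\ell_t(i)-w_t^\top\tilde\ell_t\ge\tilde\ell_t(i)-2\sqrt m.$$

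*Proof.* The bound on $w_t$ follows from $\sum_kx_t(k)^{3/2}\ge m^{-1/2}$. It implies $w_t^\top\tilde\ell_t\le2\sqrt m$. The optimality condition in (1) reads
$$u_t(i)=\sum_{s<t}\tilde\ell_s(i)-\nu_t\tag{7}$$
for a scalar $\nu_t$. The sum $\sum_iu_t(i)^{-2}=1/(4t)$ decreases in $t$. By convexity of $u\mapsto u^{-2}$, this forces $w_t^\top(u_{t+1}-u_t)\ge0$. Equivalently, $\nu_{t+1}-\nu_t\le w_t^\top\tilde\ell_t$. ∎

The next lemma is our main tool. Tilting the action probabilities by a relative amount $O(t^{-1/2})$ pulls both players toward a chosen target. Over $O(t)$ rounds, the tilt has bounded cost in likelihood.

**Lemma 3 (Steering).** *Suppose $\rho:=(1-\max_{i,j}|A(i,j)|)/2>0$. Fix a strategy pair $z=(p,q)$, and put $d_s=(x_s^\top Aq-p^\top Ay_s)_+$. There is $c=c(A,z)>0$ such that the following holds. For any $\kappa\ge1$, integers $T>t\ge\kappa^2$, and history before round $t$, there is a law $Q$ for rounds $t,\dots,T-1$ such that:*

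1. *In each round, its conditional density with respect to the true law lies in $[1-\kappa/\sqrt t,\,1+\kappa/\sqrt t]$.*
2. *$\mathbb P_t(E)\ge Q(E)^2e^{-\kappa^2T/t}$ for every $E\in\mathcal F_T$.*
3. *For every stopping time $\tau\in[t,T]$,*
$$\frac{c\kappa}{\sqrt t}\,\mathbb E_Q\sum_{s=t}^{\tau-1}\|z_s-z\|_1\le\Phi_t(z)+C_A\sqrt T+2\,\mathbb E_Q\sum_{s=t}^{\tau-1}d_s.$$

*Proof.* In round $s$, set $a(i)=p(i)/x_s(i)-1$ and $b(j)=q(j)/y_s(j)-1$. Lemma 1 gives
$$\Phi_{s+1}(z)-\Phi_s(z)\le a(i_s)(1-r_s)+b(j_s)(1+r_s)+\xi_s+\xi'_s.$$
Given the actions, the first two terms on the right have mean
$$X=a(i_s)(1-A(i_s,j_s))+b(j_s)(1+A(i_s,j_s)).$$
Direct calculation gives $\mathbb E_sX=x_s^\top Aq-p^\top Ay_s$.

We claim that $\mathbb E_sX_+\ge c\|z_s-z\|_1$. Choose $j$ with $q(j)>0$ and $q(j)\ge y_s(j)$, so that $b(j)\ge0$. Note that $1\pm A(i,j)\in[2\rho,2]$.

- Suppose $y_s(j)\ge\rho q(j)/4$. On $\{j_s=j\}$ we have $X_+\ge2\rho\,a(i_s)_+$. Hence $\mathbb E_sX_+\ge\rho\,y_s(j)\|p-x_s\|_1$.
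- Suppose $y_s(j)<\rho q(j)/4$. On $\{j_s=j\}$ we have $X\ge2\rho b(j)-2$. Hence $\mathbb E_sX_+\ge2\rho q(j)-4y_s(j)\ge\rho q(j)$.

In both cases $\mathbb E_sX_+\ge\rho^2q(j)\|p-x_s\|_1/4$. Exchanging the players and averaging proves the claim.

Let $\chi=\mathbf 1[X>0]$. Define $Q$ by multiplying the conditional law of $(i_s,j_s)$ by $1-\kappa t^{-1/2}(\chi-\mathbb E_s\chi)$, leaving the payoff law given the actions unchanged. Part 1 is immediate. The likelihood ratio has second moment at most $(1+\kappa^2/t)^{T-t}$, so Cauchy–Schwarz gives part 2. Finally,
$$\mathbb E^Q_sX=\mathbb E_sX-\frac\kappa{\sqrt t}\big(\mathbb E_sX_+-\mathbb E_sX\cdot\mathbb E_s\chi\big)\le2d_s-\frac{c\kappa}{\sqrt t}\|z_s-z\|_1,$$
and $\mathbb E^Q_s[\xi_s+\xi'_s]\le C_A/\sqrt s$. Summing up to $\tau$ and using $\Phi_\tau(z)\ge0$ proves part 3. ∎

## B Proof of Theorem 1

Here $\beta_t=\beta'_t=0$.

### B.1 Convergence to $\mathcal Z_\circ$

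Define
$$\operatorname{Res}(z)=\Delta^\top x+\Delta'^\top y+\max_{i\in I}|(Ay)(i)-v|+\max_{j\in J}|(A^\top x)(j)-v|.$$
Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Thus $\operatorname{dist}(z,\mathcal Z_\circ)\le C_A\operatorname{Res}(z)$ for all strategy pairs.

**Lemma 4.** *Let $k_T=\lceil\log_2(T+1)\rceil$. There is $C_{m,n}$, depending only on the dimensions, such that*
$$\mathbb P\Big(\max_{t\le T}t\operatorname{Res}(\bar z_t)\ge\lambda\Big)\le\frac{C_{m,n}}\lambda\Big(\sqrt{T/\mu}+\frac1\mu\sum_{k=0}^{k_T}B_{2^k}\Big).$$

*Proof.* Fix $i\in I$ and let $U_k=\max_{t\le2^k}u_t(i)$. By (5) and (6),
$$\mathbb P(U_k\ge\lambda)\le b_k/\lambda,\qquad b_k=2B_{2^k}/\mu+8\sqrt{2^k/\mu}.$$
Integration gives $\mathbb E\min\{U_k^2,\lambda^2\}\le2b_k\lambda$.

The martingale $S_t(i)=\sum_{s\le t}(\tilde\ell_s(i)-1+(Ay_s)(i))$ has predictable variation up to $T$ bounded by
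$$V=\sum_{t\le T}\frac4{x_t(i)}=\sum_{t\le T}\frac{u_t(i)^2}t\le\sum_{k\le k_T}U_k^2.$$
Stop it before its variation exceeds $\lambda^2$, and apply Doob's inequality:
$$\mathbb P\Big(\max_{t\le T}|S_t(i)|\ge\lambda\Big)\le\frac{2\,\mathbb E\min\{V,\lambda^2\}}{\lambda^2}\le\frac4\lambda\sum_{k\le k_T}b_k.$$

By (7), $t(A\bar y_t)(i)=t-\nu_{t+1}+S_t(i)-u_{t+1}(i)$. Subtract the $x_\star$-average of these identities, and use $x_\star^\top A\bar y_t=v+\Delta'^\top\bar y_t$. This yields
$$t|(A\bar y_t)(i)-v|\le G_t+2\max_{i'\in I}\big(|S_t(i')|+u_{t+1}(i')\big).$$
The column player satisfies the analogous bound. A union bound and (5) finish the proof. ∎

By (4), the bound in Lemma 4 is at most $C_A\sqrt T/\lambda$. Borel–Cantelli with $T=2^k$ and $\lambda=k^2\sqrt T$ gives the almost sure statement in part 1. Since $\operatorname{Res}$ is bounded, integrating the tail gives the statement in expectation.

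### B.2 Every point of $\mathcal Z_\circ$ is approached

**Lemma 5.** *Let $A\in(-1,1)^{m\times n}$, $z\in\mathcal Z_\circ$, $\varepsilon\in(0,1)$ and $M=\lceil24/\varepsilon\rceil$. For every $K$ there is $\pi>0$ such that, for all large $t$ and all $T\in[Mt,2Mt]$,*
$$\mathbb P_t(\|\bar z_T-z\|_1\le\varepsilon)\ge\pi\quad\text{on }\{\Phi_t\le K\sqrt t\}.$$

*Proof.* Call the actions outside $I$ and $J$ *inactive*. We first make them so improbable that the players ignore them until time $T$, and then steer to $z$. If there are none, only Step 3 is needed, with $t_2=t$. All constants below are independent of $t$, $T$ and the history. We write the estimates for rows; those for columns are identical.

*Step 1: inactive actions fall behind linearly.* Let $L=\lfloor\theta t\rfloor$ and $t_1=t+L$, where $\theta\in(0,1)$ is chosen below. Apply Lemma 3 on $[t,t_1)$ with target $z_\star$. Here $d_s=0$, so
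$$\mathbb E_Q\sum_{s=t}^{t_1-1}\|z_s-z_\star\|_1\le C_{A,K}\,t/\kappa.$$
Fix $i\notin I$ and define
$$Y_s=\big(\Delta(i)(s-t)-u_s(i)\big)_+,\qquad g_s=\Delta(i)-\tilde\ell_s(i)+w_s^\top\tilde\ell_s.$$
Then $Y_t=0$, $Y_s\le2L$ and $g_s\le4\sqrt m$. Lemma 2 gives $Y_{s+1}\le(Y_s+g_s)_+$. Moreover, $\mathbb E_s|g_s|\le6$ and
$$\mathbb E_sg_s=w_s^\top\Delta+(e_i-w_s)^\top A(y_s-y_\star)\le2\sqrt m\,\|z_s-z_\star\|_1.$$

If $Y_s=0$, then $Y_{s+1}^2\le16m$. If $Y_s>0$, then $u_s(i)\le2L$, so $\mathbb E_s\tilde\ell_s(i)^2\le u_s(i)^2/s\le4L^2/t$. Also $g_s^2\le16m+\tilde\ell_s(i)^2$. In both cases, Lemma 3(1) yields
$$\mathbb E^Q_sY_{s+1}^2\le Y_s^2+4L\Big(2\sqrt m\|z_s-z_\star\|_1+\frac{6\kappa}{\sqrt t}\Big)+16m+\frac{8L^2}t.$$
Summing over $s$ gives
$$\mathbb E_QY_{t_1}^2/L^2\le C_{A,K}/(\kappa\theta)+8\theta+o(1).$$

Choose $\theta$ small and then $\kappa$ large. By Markov's inequality and a union bound, with $Q$-probability at least $1/2$ every inactive action has
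$$u_{t_1}(i)\ge\Delta_{\min}L/2\ge2\sigma t,\qquad \sigma:=\theta\Delta_{\min}/8\le1/4.$$
By Lemma 3(2), this event has $\mathbb P_t$-probability bounded below by a positive constant.

*Step 2: a bounded number of losses removes them.* Assume the event of Step 1. Put
$$d=\max\{m,n\},\qquad t_2=t_1+\lfloor\sigma t/(2\sqrt d)\rfloor\le3t,\qquad W=4\sqrt d\,M+2.$$
By Lemma 2, $u_s(i)\ge\sigma t$ throughout $[t_1,t_2]$. Also $\hat u_s(i)=u_s(i)+2\sqrt d(s-t_1)$ has increments at least $\tilde\ell_s(i)\ge0$.

Call $i$ *finished* once $\hat u_s(i)\ge Wt$. Call round $s$ a *hit* for $i$ if $i_s=i$ and $1-r_s\ge\rho$. A hit increases $\hat u_s(i)$ by at least
$$\rho/x_s(i)=\rho\,u_s(i)^2/(4s)\ge\rho\sigma^2t/12.$$
So $k=\lceil12W/(\rho\sigma^2)\rceil$ hits finish the action.

An unfinished action has $x_s(i)\ge4/(W^2t)$. The loss $1-r_s$ lies in $[0,2]$ and has mean at least $2\rho$ given the actions, so it is at least $\rho$ with probability at least $\rho/2$. An unfinished action is therefore hit with conditional probability at least $2\rho/(W^2t)$ in each round.

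Split $[t_1,t_2)$ into $k(m+n)$ blocks of length $\Omega(t)$, and assign $k$ blocks to each inactive action. In each block, with conditional probability bounded below, its action is hit or is finished by the end. Hence all inactive actions are finished by time $t_2$ with probability bounded below.

On this event $u_{t_2}(i)\ge(W-1)t$. By Lemma 2, on *every* continuation,
$$u_s(i)\ge t\quad\text{and hence}\quad x_s(i)\le8M/t\qquad(t_2\le s\le T).\tag{8}$$

*Step 3: steering to $z$.* Let $\pi_1>0$ be a lower bound on the probability that Steps 1 and 2 both succeed. By (5) and Markov's inequality, with probability at least $\pi_1/2$ they succeed and also $\Phi_{t_2}\le K'\sqrt t$, for a sufficiently large constant $K'$. Then (6) gives $\Phi_{t_2}(z)=O(\sqrt t)$.

Apply Lemma 3 on $[t_2,T+1)$ with target $z$ and a new parameter $\kappa'$. Since $z\in\mathcal Z_\circ$, we have $d_s\le2(x_s(I^c)+y_s(J^c))$. By (8), $\sum_sd_s=O(1)$. For $\kappa'$ large enough,
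$$\mathbb E_Q\sum_{s=t_2}^T\|z_s-z\|_1\le\varepsilon T/4.$$
The sum is thus at most $\varepsilon T/2$ with $Q$-probability at least $1/2$, and so with true probability bounded below. The rounds before $t_2$ contribute at most $12t\le\varepsilon T/2$. ∎

*Proof of Theorem 1(2).* By (4) and (5), $\mathbb E\Phi_t\le C_A\sqrt t$. Applying Lemma 5 with $t=\lfloor T/M\rfloor$ and $K=2C_A$ gives the lower bound on probabilities.

By Fatou's lemma, $\liminf_t\Phi_t/\sqrt t<\infty$ almost surely. Let $E_N$ be the event that $\|\bar z_T-z\|_1\le\varepsilon$ for some $T\ge N$. On $\{\liminf_t\Phi_t/\sqrt t<K\}$, Lemma 5 gives $\limsup_t\mathbb P_t(E_N)>0$. By Lévy's zero–one law, $\mathbb P_t(E_N)\to\mathbf 1[E_N]$ almost surely. Taking the union over integers $K$ shows that $\mathbb P(E_N)=1$.

Apply this to all $N$, all rational $\varepsilon$, and a countable dense set of $z\in\mathcal Z_\circ$. Almost surely every point of $\mathcal Z_\circ$ is a limit point, and part 1 excludes all others. ∎

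## C Proof of Theorem 2

All constants here are universal. For $0\le\delta\le\varepsilon$, obtain $A_{\varepsilon,\delta}$ by subtracting $\delta$ from entry $(2,2)$ of $A_\varepsilon$. Let $P_\delta$ be the law of self-play in this game. Its unique equilibrium has
$$x_\star(2)=\frac{3\varepsilon}{1+\delta},\qquad y_\star(1)=\frac{\varepsilon+\delta}{1+\delta}\ge\varepsilon+0.8\delta,\qquad \mu\ge\varepsilon.$$
As functions of $y(1)$, the row payoffs have slopes $-3\varepsilon$ and $1-3\varepsilon+\delta\ge0.7$. As functions of $x(2)$, the column payoffs have slopes $1-\varepsilon$ and $-(\varepsilon+\delta)$. Therefore
$$\operatorname{Res}(z)\ge\operatorname{DGap}(z)\ge\varepsilon\big(|x(2)-x_\star(2)|+|y(1)-y_\star(1)|\big),$$
$$\operatorname{Res}(z)\ge0.7|y(1)-y_\star(1)|,\qquad \operatorname{DGap}(z)\ge0.7(y(1)-y_\star(1)).\tag{9}$$

*Upper bounds.* Let $\Gamma_t=\mathbb E\sum_{s\le t}(x_s(2)+y_s(1))$. Since $t\operatorname{DGap}(\mathbb E\bar z_t)\le B_t$, we have $\Gamma_t\le5\varepsilon t+B_t/\varepsilon$.

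In (4), use $h(x)\le\sqrt{x(2)}$ and $h(y)\le\sqrt{y(1)}$, and apply Cauchy–Schwarz on each dyadic block. This gives
$$B_t\le C+C\sum_{k=0}^{\lceil\log_2t\rceil}\sqrt{\Gamma_{\min\{2^k,t\}}}\le C\Big(1+\sqrt{\varepsilon t}+\log(2t)\sqrt{B_t/\varepsilon}\Big).$$
Hence $B_t\le C(\sqrt{\varepsilon t}+\varepsilon^{-1}\log^2(2t))$.

The assumption on $\varepsilon$ says that $\varepsilon^{-1}\log^3T\le\sqrt{\varepsilon T}$. So $\sum_{k\le k_T}B_{2^k}\le C\sqrt{\varepsilon T}$ and $\Gamma_T\le C\varepsilon T$. This proves the bound on $\operatorname{DGap}(\mathbb E\bar z_T)$. Lemma 4 gives, uniformly in $\delta$,
$$P_\delta\big(\operatorname{Res}(\bar z_T)\ge\lambda/\sqrt{\varepsilon T}\big)\le C_0/\lambda.\tag{10}$$
The case $\delta=0$ proves the upper tail bound.

*Lower bound.* Take $\delta=10C_0/\sqrt{\varepsilon T}$, which is at most $\varepsilon$ for $T\ge T_0$. By (9) and (10), with $P_\delta$-probability at least $1/2$ we have $|\bar y_T(1)-y_\star(1)|\le0.3\delta$. Thus $E=\{\bar y_T(1)\ge\varepsilon+\delta/2\}$ has $P_\delta(E)\ge1/2$.

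The two games differ only in row 2. By the chain rule and (2),
$$\mathrm{KL}(P_\delta\|P_0)\le2\delta^2\Gamma_T\le C,$$
where $\Gamma_T$ is computed under $P_\delta$. So (2) gives $P_0(E)\ge c$. On $E$, (9) shows that the gap in $A_\varepsilon$ is at least $0.35\delta$. ∎

## D Proof of Theorem 4

The choice (3) satisfies $\beta_t\le1/(m\sqrt t)$, so Appendix A applies.

### D.1 Pseudo-regret

Part 1 follows from Lemma 1. For part 2, it suffices to bound $B_T$. We use the self-bounding argument of Ito et al. (2025).

Since $N_t$ is nondecreasing, $m\sum_{t\le T}\beta_t\le C\min\{N_T^\alpha,\sqrt T\}$. Cauchy–Schwarz gives $h(x)\le\sqrt{|I|-1}+\sqrt{\omega\,\Delta^\top x}$. Using (4) and $\mathbb EG_T\le B_T$, we obtain
$$B_T\le C\Big(1+\sqrt{T(|I|+|J|-2)}+\sqrt{(\omega+\omega')B_T\log T}+\mathbb E\min\{(N_T+N'_T)^\alpha,\sqrt T\}\Big).$$

If $|I|+|J|>2$, the second term absorbs the first and the last. Otherwise $N_T+N'_T\le G_T/\Delta_{\min}$, so the last term is at most $(B_T/\Delta_{\min})^\alpha$ by Jensen's inequality. In this case $\omega+\omega'\ge1/\Delta_{\min}\ge1/2$. Young's inequality now gives part 2, including the omission of its last term when $\alpha=1/2$.

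### D.2 Almost sure convergence

By (4), (5), Markov's inequality and Borel–Cantelli along powers of two, almost surely
$$\Phi_T+G_T+\sum_{t\le T}(\xi_t+\xi'_t)=\tilde O(\sqrt T).\tag{11}$$
Let $R_T=\max_i\sum_{t\le T}((Ay_t)(i)-r_t)$. Its sum with the column player's counterpart is $T\operatorname{DGap}(\bar z_T)$. By symmetry, it suffices to prove $R_T\le\tilde O(T^{1-\alpha/2})$.

Suppose first that $|I|=1$ and $A(i,j)\le v$ for all $i$ and all $j\in J$. Then $(Ay_t)(i)\le v+2y_t(J^c)$ and $x_t^\top Ay_t\ge v-2x_t(I^c)$. Azuma's inequality and (11) give $R_T\le\tilde O(\sqrt T)$. In all remaining cases, the row player mixes enough to activate the bias.

**Lemma 6.** *Suppose that $|I|\ge2$, or that $A(i,j)>v$ for some $i$ and some $j\in J$. Then there is a constant $a$ such that, almost surely, $N_T\ge\sqrt T/\log^aT$ for all large $T$.*

*Proof.* If $|I|\ge2$, then (6) and (11) bound two coordinates of $x_t$ below by an inverse power of $\log t$. This suffices.

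So let $I=\{i_\star\}$ and $\zeta=A(i,j)-v>0$, with $j\in J$. Define $W_t=\Phi_t/\sqrt t+\phi_t(e_i)/t$. By Lemma 1 and (5), there is $C_0\ge1$ such that $\mathbb EW_t\le C_0$ and
$$\mathbb E_tW_{Mt}\le W_t/2+C_0\qquad\text{for all integers }M\ge4.$$
Fix $K=4C_0$ and $M=4+\lceil2(K+1)/\zeta\rceil$. Call an epoch $[t,Mt)$ *successful* if the sum of $1-x_s(i_\star)$ over it exceeds $\sqrt t$.

We first show that, for large $t$ and on $\{W_t\le K\}$, success has conditional probability at least some $\pi\in(0,1)$. Let $\tau$ be the first round at which the running sum exceeds $\sqrt t$, capped at $Mt$. Apply Lemma 3 with target $z=(e_{i_\star},e_j)$. Here $d_s\le2(1-x_s(i_\star))$, so $\sum_{s=t}^{\tau-1}d_s\le2\sqrt t$. By (6), a large constant $\kappa$ gives
$$\mathbb E_Q\sum_{s=t}^{\tau-1}\|z_s-z\|_1\le t/4.$$
Lemma 1 and Lemma 3(1) also give
$$\mathbb E^Q_s[\phi_{s+1}(e_i)-\phi_s(e_i)]\le(x_s-e_i)^\top Ay_s+O(t^{-1/2})\le-\zeta+2\|z_s-z\|_1+O(t^{-1/2}).$$
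Sum up to $\tau$, using $\phi_\tau(e_i)\ge0$ and $\phi_t(e_i)\le Kt$. For large $t$ this yields $\zeta\,\mathbb E_Q[\tau-t]\le(K+1)t$. Thus $Q(\tau=Mt)\le1/2$, and Lemma 3(2) provides $\pi$.

We next use a standard Lyapunov argument on the epochs $[M^k,M^{k+1})$. Put $V_k=W_{M^k}+2C_0/\pi\ge1$. For large $k$,
$$\mathbb E_{M^k}\big[V_{k+1}\mathbf 1[\text{epoch }k\text{ fails}]\big]\le\frac{W_{M^k}}2+C_0+\frac{2C_0}\pi\big(1-\pi\mathbf 1[W_{M^k}\le K]\big).$$
If $W_{M^k}\le K$, the right side is at most $(1-\pi/2)V_k$. Otherwise it is at most $V_k-W_{M^k}/4$. In both cases it is at most $\varrho V_k$ for a constant $\varrho<1$.

Since $\sup_k\mathbb EV_k<\infty$, any $r$ consecutive epochs all fail with probability $O(\varrho^r)$. Apply Borel–Cantelli to the $r=\lceil C_A\log k\rceil$ epochs starting at epoch $k$. Almost surely, for every large $T$, a successful epoch lies inside $[T/\log^{a'}T,\,T]$, for a constant $a'$. Finally, (11) implies that $N_T=\sum_{t\le T}(1-x_t(i_\star))$ for all large $T$. ∎

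By Lemma 6, almost surely $\beta_t\ge t^{\alpha/2-1}/\log^at$ for all large $t$, after increasing $a$. We finish with the concentration argument of Neu (2015).

Put $\ell_t(i)=1-(Ay_t)(i)$. If $0<\lambda\le\beta_t/2$, then $\lambda\tilde\ell_t(i)\le\beta_t/(x_t(i)+\beta_t)\le1$. Using $e^w\le1+w+w^2$ on $[0,1]$,
$$\mathbb E_te^{\lambda\tilde\ell_t(i)}\le1+\lambda\ell_t(i)\frac{x_t(i)(x_t(i)+2\beta_t)}{(x_t(i)+\beta_t)^2}\le e^{\lambda\ell_t(i)}.$$

On the block $[2^k,2^{k+1})$, take $\lambda_k=2^{k(\alpha/2-1)}k^{-a-1}$ and keep only the rounds with $\beta_t\ge2\lambda_k$. Almost surely, these are all the rounds of the block once $k$ is large. By Ville's inequality, all partial sums of $\tilde\ell_t(i)-\ell_t(i)$ over the kept rounds are at most $2\log k/\lambda_k$, except with probability $k^{-2}$. Borel–Cantelli gives
$$\sum_{t\le T}(\tilde\ell_t(i)-\ell_t(i))\le\tilde O(T^{1-\alpha/2})\quad\text{a.s.}$$
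Summing Lemma 1 with $p=e_i$ gives
$$\sum_{t\le T}\big((Ay_t)(i)-r_t\big)\le\phi_1(e_i)+\sum_{t\le T}\big(\tilde\ell_t(i)-\ell_t(i)\big)+\sum_{t\le T}\xi_t.$$
Together with (11), this proves $R_T\le\tilde O(T^{1-\alpha/2})$, and hence part 3. ∎
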